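# Optimal Classifier Guidance in Few Iterations, without No-Regret Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllable generation asks a diffusion model with distribution $q_0$ to sample from $p^\star\propto q_0e^{\eta r}$, for a reward $r\in[-R_{\max},0]$. Oertell et al. (2025) learn the guidance by iterated classification and prove convergence as the number of iterations tends to infinity, assuming a no-regret learner. We show that an ordinary offline learner and $\lceil\eta R_{\max}\rceil$ iterations suffice, whatever the target accuracy. More generally, $N$ iterations reduce the covariate-shift factor from $e^{\eta R_{\max}}$ to $e^{\eta R_{\max}/N}$, up to polynomial factors. Under our assumptions, no algorithm improves this exponent. The guarantee holds for the last iterate and needs only an averaged form of the earlier pointwise gradient condition. We also prove that the original algorithm, unchanged, converges without the no-regret assumption.

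## 1 Introduction

A pre-trained diffusion model imitates its training data, but applications often need samples that score well under a reward. Classifier guidance steers the model by adding the gradient of a learned log-classifier to its drift. The classifier is then evaluated on guided states, which may be $e^{\rho}$ times rarer under the unguided model. Here and below,
$$\rho:=\eta R_{\max}.$$

The SLCD algorithm of Oertell et al. (2025) addresses this covariate shift by alternating between collecting $M$ guided samples and refitting the classifier. Their main theorem says that one of the $N$ iterates has expected KL error at most
$$\epsilon_T+\tfrac12B\gamma_N,\qquad B=T\|g\|_\infty^2L^2. \tag{1}$$
Here $\epsilon_T$ is the initialization error, $\gamma_N$ is the learner's average regret, and $L$ comes from a pointwise condition relating gradients to values.

The regret bound is a hypothesis. SLCD itself runs maximum likelihood, which is not a no-regret method for general classes. Moreover, (1) certifies excess error $\varepsilon$ only after order $(B/\varepsilon)^2$ iterations at the quoted rate $\gamma_N\asymp N^{-1/2}$, and order $B/\varepsilon$ iterations even with bounded total regret. The reported experiments use between four and eight.

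This paper studies the following question: *how many iterations does it take to remove covariate shift, and is online learning needed at all?* We prove three results.

- **Few iterations suffice** (Theorem 1). We switch the guidance off once it has spent a likelihood-ratio budget, and raise the budget in each iteration. With any offline learner of error $\mathrm{err}_M$, the last of $\lceil\rho\rceil$ iterates has error $\epsilon_T+O((1+\rho)^2B\,\mathrm{err}_M)$.
- **SLCD needs no regret assumption** (Theorem 3). For a finite class $\mathcal R$, once $N\gtrsim B\ln(NM)$, the last iterate of the unchanged algorithm has error $\epsilon_T+\tilde O(B^3\ln|\mathcal R|/(NM))$.
- **The trade-off is sharp** (Theorem 4). With $N$ iterations, a batch size of $e^{\rho/N}$ is sufficient and, in the worst case, necessary, up to polynomial factors.

## 2 Related Work

The closest work is Oertell et al. (2025), which builds on DAgger (Ross et al., 2011) and Q♯ (Zhou et al., 2025). We keep their distributional classifier and their roll-in and roll-out scheme. Later analyses of guidance estimation work offline. Sahu et al. (2026) convert cross-entropy error $\varepsilon^2$ into squared guidance error $\tilde O(d\varepsilon)$ for smooth classifiers. Chang et al. (2026), Guo et al. (2026) and Suchkov (2026) estimate Doob's $h$-function from unguided samples. Passing from such estimates to the guided process costs a density ratio, as in Suchkov's Corollary 6.1. This is the factor we reduce.

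Forward training (Ross and Bagnell, 2010) avoids online learning by using one iteration per time step, whereas our iteration count does not depend on the horizon. Block et al. (2024) analyze empirical risk minimization on adaptive data, with bounds polynomial in a density ratio. Kim et al. (2026) show that coverage improves along on-policy preference learning, and Foster et al. (2025) avoid sequence-level coverage by exploring with resets. Both use linear softmax structure, which we do not need.

Reaching a rare event through intermediate levels is the idea behind multilevel splitting (Cérou and Guyader, 2007), and Pachebat et al. (2025) fine-tune diffusions through a sequence of small tilts. Stopping-time arguments give horizon-free imitation bounds in Foster et al. (2024). Our lower bound embeds the LeadingOnes problem of black-box optimization (Droste et al., 2006) in a diffusion model. What we add is the budgeted roll-in, and a proof that errors add across its levels instead of multiplying.

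## 3 Preliminaries

### 3.1 Diffusion models

The forward process $d\bar x=h(\bar x,\tau)d\tau+g(\tau)d\bar w$ starts from $q_0$ on $\mathbb R^d$ and has marginals $q_\tau$. Write $g_t=g(T-t)$. The reverse process with guidance $f$ is
$$dx_t=\big[-h(x_t,T-t)+g_t^2\big(\nabla\ln q_{T-t}(x_t)+f(x_t,t)\big)\big]dt+g_t\,dw_t. \tag{2}$$
Let $P^f$ be its path law from $x_0\sim\mathcal N(0,I)$. The case $f=0$ is the *prior*, with path law $P$.

### 3.2 Reward guided generation

The target is $p^\star=q_0e^{\eta r}/Z$. Let $R^{\rm prior}(\cdot|x,t)$ be the law of $r(x_T)$ when the prior is run from $x_t=x$. Let $\mathcal R$ be a class of conditional laws on $[-R_{\max},0]$. For any such law $R$, put
$$v_R(x,t)=\mathbb E_{r\sim R(\cdot|x,t)}e^{\eta r},\qquad f_R=\nabla_x\ln v_R .$$
For $R=R^{\rm prior}$ we write $v^\star$, $f^\star$ and $P^\star=P^{f^\star}$. Started from $q_T(\cdot|y=1):=q_Tv^\star(\cdot,0)/Z$, the process guided by $f^\star$ ends in $p^\star$.

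Like Oertell et al., we assume that SDEs are well posed and simulated exactly. We also take $v^\star$ to be $C^2$ in $x$ and $C^1$ in $t$ for $t<T$, and $\int_0^Tg_t^2\|f_R\|^2dt$ to be $P$-a.s. finite. The squared Hellinger distance is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so $\mathrm{TV}^2\le H^2\le\mathrm{KL}$.

## 4 Algorithm

While simulating (2), one can track the log-likelihood ratio of the guided path against the prior:
$$S^f_t=\int_0^tg_sf\cdot dw_s+\frac12\int_0^tg_s^2\|f\|^2ds .$$
*Guidance with budget $b\ge0$* uses $f$ until $S^f$ first reaches $b$ and follows the prior afterwards. Its path law is denoted $P^{f,b}$. It costs one running scalar and no extra network evaluations.

To *draw a triple from* a path law $Q$, sample $t\sim\mathrm{Unif}[0,T]$ and roll in with $Q$ to $x_t$. Set $x=x_t+\alpha\xi$ with $\xi\sim\mathcal N(0,I)$. Roll out with the prior from $(x,t)$ and record $(t,x,r(x_T))$. The jitter $\alpha\ge0$ is a fixed parameter, and $\alpha=0$ gives the sampling rule of SLCD.

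> **Algorithm 1 (budgeted SLCD).** Set $\Delta=\rho/N$, $b_n=\max\{n\Delta-1,0\}$ and $Q_1=P$.
>
> For $n=1,\dots,N$:
> 1. Draw $M$ independent triples from $Q_n$.
> 2. Fit $\hat R^n\in\mathcal R$ to them, and set $f^n=f_{\hat R^n}$.
> 3. Set $Q_{n+1}=P^{f^n,b_n}$.
>
> Return the sampler $P^{f^N,\rho+1}$, and call its terminal law $\hat p$.

**Remark (why the budget helps).** Under exact guidance, $S_t$ equals the increase of $\ln v^\star$ along the path. Suppose the guidance has been learned until this increase reaches $n\Delta$. Continuing with the prior then covers the optimal process up to level $(n+1)\Delta$, within a factor of order $e^\Delta$. Chaining these density ratios would multiply the errors and recover $e^\rho$. Our proof instead measures every iteration's failure event under the single law $P^\star$, where the probabilities add.

## 5 Analysis

The error has three sources: statistical error, initialization, and the passage from reward laws to gradients. We make one assumption for each. For a path law $Q$, define
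$$\mathcal H_Q(R)=\mathbb E\,H^2\big(R(\cdot|x,t),R^{\rm prior}(\cdot|x,t)\big),\qquad \mathcal G_Q(R)=\mathbb E_Q\int_0^Tg_t^2\|f_R-f^\star\|^2dt,$$
where $(t,x)$ comes from a triple drawn from $Q$.

**Assumption 1 (offline learning).** Given $M$ independent triples from any fixed $Q$, the learner returns $\hat R\in\mathcal R$ with $\mathbb E\,\mathcal H_Q(\hat R)\le\mathrm{err}_M$.

If $\mathcal R$ is finite and contains $R^{\rm prior}$, maximum likelihood gives $\mathrm{err}_M=2(1+\ln|\mathcal R|)/M$ (Lemma 8). Under realizability, any no-regret learner gives $\mathrm{err}_M=\gamma_M$ by online-to-batch conversion. Misspecification is allowed and enters through $\mathrm{err}_M$.

**Assumption 2 (convergence of the forward process).** $\mathrm{KL}(\mathcal N(0,I)\,\|\,q_T(\cdot|y=1))\le\epsilon_T$.

**Assumption 3 (averaged gradient control).** There are $B,\zeta\ge0$ such that $\mathcal G_Q(R)\le B\,\mathcal H_Q(R)+\zeta$ for all $R\in\mathcal R$ and all $Q$ with $dQ/dP\le e^\rho$.

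Oertell et al. assume realizability and the pointwise condition
$$\|f_R(x,t)-f_{R'}(x,t)\|\le L\,|v_R(x,t)-v_{R'}(x,t)|\quad\text{for all }R,R'\in\mathcal R\text{ and all }x,t. \tag{3}$$
Since $|v_R-v_{R'}|\le\mathrm{TV}\le H$, these imply Assumption 3 with $\alpha=\zeta=0$ and the same $B$ as in (1). Appendix B shows that a Hessian bound is also enough.

**Theorem 1.** *Under Assumptions 1–3, for every $N\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{KL}(\hat p\,\|\,p^\star)\le\epsilon_T+222\,(1+\rho)\,N\,e^{\rho/N}\,(B\,\mathrm{err}_M+\zeta).$$

For a finite realizable class satisfying (3), excess error $\varepsilon$ therefore needs only $\lceil\rho\rceil$ maximum-likelihood fits, each on $O((1+\rho)^2B\ln(2|\mathcal R|)/\varepsilon)$ triples. The number of iterations does not depend on $\varepsilon$, $L$, $T$, $d$ or $\mathcal R$. There is a price in total samples: a factor $O((1+\rho)^3)$ over (1) when that bound is used with a learner of regret $\ln|\mathcal R|$ updated after every sample.

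Oertell et al. also change $\eta$ at test time, which (1) does not cover. One run of Algorithm 1 can serve every smaller strength.

**Corollary 2.** *Suppose Assumption 1 holds, and Assumptions 2 and 3 hold at every strength $\eta'\in[0,\eta]$ with the same $\epsilon_T,B,\zeta,\rho$. Let each roll-in use a strength drawn uniformly from $\eta_j=\min\{j/R_{\max},\eta\}$, $0\le j\le\lceil\rho\rceil$. Then the samplers built from the single model $\hat R^N$ satisfy*
$$\mathbb E\sup_{\eta'\in[0,\eta]}\mathrm{KL}(\hat p_{\eta'}\|p^\star_{\eta'})\le\epsilon_T+O\big((1+\rho)^2Ne^{\rho/N}(B\,\mathrm{err}_M+\zeta)\big).$$

Next we turn to the original SLCD. It starts from any $\hat R^1\in\mathcal R$ and draws $M$ triples from the unbudgeted law $P^{f^n}$, where $f^n=f_{\hat R^n}$. It then takes $\hat R^{n+1}$ to maximize the likelihood of all data so far.

**Theorem 3.** *Let $\mathcal R$ be finite, contain $R^{\rm prior}$ and satisfy (3), with $L$ enlarged if necessary so that $B=T\|g\|_\infty^2L^2\ge1$. Suppose Assumption 2 holds and $N\ge2\lceil8B\ln(2NM)\rceil$. With probability at least $1-\delta$, the terminal law $\hat p$ of SLCD's last iterate $P^{f^{N+1}}$ satisfies*
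$$\mathrm{KL}(\hat p\,\|\,p^\star)\le\epsilon_T+O\!\left(\frac{B^3\ln(2NM)\ln(2|\mathcal R|/\delta)}{NM}\right).$$

Finally, we show that the exponent in Theorem 1 is optimal. An *$(N,M)$-algorithm* evaluates the reward in $N$ successive batches of $M$ arbitrary points and then outputs a distribution $\hat p$. It may be randomized, knows the prior and $\mathcal R$, and has unlimited computation.

**Theorem 4.** *For every sufficiently large $\rho$, there are an Ornstein–Uhlenbeck diffusion model, a family of rewards and a class $\mathcal R$ with $\ln|\mathcal R|\le\rho$ such that:*

1. *For each reward, $R^{\rm prior}\in\mathcal R$, and Assumptions 2 and 3 hold with $\alpha=0$, $B=O(\rho^3)$ and $\epsilon_T,\zeta\le e^{-2\rho}$.*
2. *Every $(N,M)$-algorithm with $M\le e^{\rho/N}/(8\rho^2)$ has $\mathbb E\,\mathrm{KL}(\hat p\|p^\star)\ge1$ for some reward in the family.*

On this family, for $N\le\rho$, Theorem 1 reaches error $0.01$ with $M=O(\rho^6e^{\rho/N})$. In particular, with batches of size polynomial in $\rho$, the number of iterations needed is $\Theta(\rho/\ln\rho)$. The lower bound is for Assumption 3, and we do not claim it under the narrower condition (3).

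## 6 Conclusion

Iterated offline classification is enough to learn the optimal guidance, and $N$ iterations take the $N$-th root of the covariate-shift factor. Two questions remain open: the best polynomial factors in Theorems 1 and 3, and the effect of time discretization.

## A Derivation of the likelihood ratios

Let $w^0$ be the Brownian motion driving the prior. As a function of the path,
$$S^f_t=\int_0^tg_sf\cdot dw^0_s-\frac12\int_0^tg_s^2\|f\|^2ds.$$
Put $\tau=\inf\{t:S^f_t\ge b\}\wedge T$. Then $e^{S^f_{t\wedge\tau}}$ is a $P$-martingale bounded by $e^b$. By Girsanov's theorem, it is the density process of $P^{f,b}$ with respect to $P$.

The process $v^\star(x_t,t)$ is a continuous $P$-martingale with values in $[e^{-\rho},1]$ and terminal value $e^{\eta r(x_T)}$. Itô's formula gives
$$S^\star_t:=S^{f^\star}_t=\ln v^\star(x_t,t)-\ln v^\star(x_0,0)\in[-\rho,\rho]. \tag{4}$$
Thus $e^{S^\star_t}$ is the density process of $P^\star$. If $w^\star$ is the Brownian motion driving $P^\star$, then
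$$D^f_t:=S^f_t-S^\star_t=\int_0^tg_s(f-f^\star)\cdot dw^\star_s-\tfrac12A^f_t,\qquad A^f_t:=\int_0^tg_s^2\|f-f^\star\|^2ds. \tag{5}$$
We write $\mathbb E^\star$ for expectation under $P^\star$.

Let $Q$ be a path law with $x_0\sim\mathcal N(0,I)$ and terminal law $p$. Compare it with the $f^\star$-guided process started from $q_T(\cdot|y=1)$. Data processing, the chain rule and Assumption 2 give
$$\mathrm{KL}(p\|p^\star)\le\epsilon_T+\mathrm{KL}(Q\|P^\star). \tag{6}$$

## B Discussion on Assumption 3

Condition (3) forces two classifiers to have equal gradients wherever their values agree. Assumption 3 holds without this restriction. The smoothing argument below follows Flaxman et al. (2005) and Appendix B of Oertell et al.

**Proposition 5.** *Suppose that for each $R\in\mathcal R$, the function $u=\ln v_R-\ln v^\star$ satisfies $\|\nabla_x^2u\|_{\rm op}\le\kappa$ and $|u|\le\Lambda H(R,R^{\rm prior})$ at every $(x,t)$. With $\alpha^2=\Lambda\sqrt{\mathrm{err}_M/d}/\kappa$, Assumption 3 holds with*
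$$B\,\mathrm{err}_M+\zeta=4T\|g\|_\infty^2\,\kappa\Lambda\sqrt{d\,\mathrm{err}_M}.$$

*Proof.* The Hessian bound gives $\|\nabla u(x)-\mathbb E\nabla u(x+\alpha\xi)\|\le\kappa\alpha\sqrt d$. Gaussian integration by parts and Bessel's inequality give
$$\|\mathbb E\nabla u(x+\alpha\xi)\|^2=\alpha^{-2}\|\mathbb E[u(x+\alpha\xi)\xi]\|^2\le\alpha^{-2}\,\mathbb E\,u(x+\alpha\xi)^2.$$
So we may take $B=2T\|g\|_\infty^2\Lambda^2/\alpha^2$ and $\zeta=2T\|g\|_\infty^2\kappa^2\alpha^2d$. ∎

The second hypothesis always holds with $\Lambda=2e^{\rho/2}$, because $|\sqrt{v_R}-\sqrt{v^\star}|\le H$. This factor reflects the difficulty of estimating a tail from prior roll-outs, which is separate from covariate shift.

The factor can be much smaller. Suppose $R^{\rm prior}$ and all members of $\mathcal R$ are laws of $\psi(\mu(x,t)+s_t\xi)$, where $\xi\sim\mathcal N(0,1)$, the injective map $\psi$ and the scales $s_t$ are shared, and $\mu$ is arbitrary. For two such laws put $z=|\mu-\mu'|/s_t$. Then
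$$H^2=2(1-e^{-z^2/8})\ge\min\{z^2/8,1\}.$$
The derivative $s_t\,\partial_\mu\ln v$ is the mean of a law within KL divergence $\rho$ of $\mathcal N(0,1)$, so its absolute value is at most $\sqrt{2\rho}$. Hence $|u|\le\min\{\sqrt{2\rho}\,z,\rho\}\le(4+\rho)H$. For such classes, Theorem 1 with $N=\lceil\rho\rceil$ is polynomial in $\rho$ and $\kappa$.

## C Proof of Main Theorem

Fix the training data, so that $f^1,\dots,f^N$ are deterministic, and consider a fresh path under $P^\star$. Write $S^n,D^n,A^n$ for the processes associated with $f^n$. Let $\tau_n=\inf\{t:S^n_t\ge b_n\}\wedge T$ and $\beta_n=\mathcal G_{Q_n}(\hat R^n)$.

**Step 1: each iterate is accurate while its roll-in covers $P^\star$.** Let $U^n$ be the log-density process of $Q_n$ with respect to $P^\star$. By Appendix A,
$$U^1_t=-S^\star_t,\qquad U^{n+1}_t=S^n_{t\wedge\tau_n}-S^\star_t.$$
Define the stopping time $\sigma_n=\inf\{t:U^n_t\le-\Delta-2\}\wedge T$. For every measurable $\phi\ge0$,
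$$\mathbb E^\star\!\int_0^{\sigma_n}\!\phi(x_t,t)\,dt\le e^{\Delta+2}\int_0^T\!\mathbb E^\star\big[e^{U^n_t}\phi(x_t,t)\big]dt=e^{\Delta+2}\,\mathbb E_{Q_n}\!\int_0^T\!\phi(x_t,t)\,dt. \tag{7}$$
In particular, $a_n:=\mathbb E^\star A^n_{\sigma_n}\le e^{\Delta+2}\beta_n$. By Lemma 6, the event $E_n=\{\sup_{t\le\sigma_n}|D^n_t|<1\}$ satisfies $P^\star(E_n^c)\le5a_n$.

**Step 2: coverage advances one level per iteration.** Let $\theta_n=\inf\{t:S^\star_t>n\Delta\}\wedge T$. Then $S^\star\le n\Delta$ on $[0,\theta_n]$, and $\theta_N=T$ by (4). We claim that
$$\sigma_n\ge\theta_n\quad\text{on }E_1\cap\dots\cap E_{n-1}.$$
For $n=1$, this holds because $U^1\ge-\Delta$ on $[0,\theta_1]$.

Suppose $\sigma_n\ge\theta_n$ and $E_n$ occurs. Then $|S^n-S^\star|<1$ on $[0,\theta_n]$. We first check that $\tau_n\le\theta_n$. This is immediate if $\theta_n=T$ or $b_n=0$. Otherwise $S^\star_{\theta_n}=n\Delta$ by continuity, so $S^n_{\theta_n}>n\Delta-1=b_n$.

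Now take $t\le\theta_{n+1}$.

- If $t\le\tau_n$, then $U^{n+1}_t=D^n_t>-1$.
- If $t>\tau_n$, then $U^{n+1}_t=b_n-S^\star_t\ge(n\Delta-1)-(n+1)\Delta=-\Delta-1$.

Hence $\sigma_{n+1}\ge\theta_{n+1}$, which proves the claim. Taking $n=N$ gives
$$P^\star(\sigma_N<T)\le5\sum_{n<N}a_n. \tag{8}$$

**Step 3: conversion to KL.** Apply Lemma 7 with $f=f^N$ and $\sigma=\sigma_N$:
$$\mathrm{KL}(P^{f^N,\rho+1}\|P^\star)\le30(1+\rho)\sum_{n\le N}a_n\le30e^2(1+\rho)e^{\Delta}\sum_{n\le N}\beta_n .$$
Each $Q_n$ is determined by the earlier iterations and satisfies $dQ_n/dP\le e^\rho$. Assumptions 1 and 3 therefore give $\mathbb E\beta_n\le B\,\mathrm{err}_M+\zeta$. Since $30e^2<222$, the theorem follows from (6). ∎

**Proof of Corollary 2.** Let $Q_{n,j}$ be the roll-in of iteration $n$ at strength $\eta_j$, and put
$$\bar\beta=\sum_{n,j}\big(B\,\mathcal H_{Q_{n,j}}(\hat R^n)+\zeta\big).$$
Assumption 1, applied to the mixture over $j$, gives $\mathbb E\bar\beta\le N(\lceil\rho\rceil+1)(B\,\mathrm{err}_M+\zeta)$.

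The proof above uses the strength only through the bound $|S^\star|\le\rho$. So for each $j$ it gives a stopping time $\sigma_{N,j}$ that satisfies (7) under $P^\star_{\eta_j}$, and $P^\star_{\eta_j}(\sigma_{N,j}<T)\le5e^{\Delta+2}\bar\beta$.

Given $\eta'$, choose $j$ with $0\le\eta'-\eta_j\le1/R_{\max}$. Both $e^{\eta'r}/e^{\eta_jr}$ and $v^\star_{\eta'}/v^\star_{\eta_j}$ lie in $[1/e,1]$, so $P^\star_{\eta'}\le eP^\star_{\eta_j}$ by (4). Apply (7) to the squared guidance error at strength $\eta'$. With $\sigma=\sigma_{N,j}$, both quantities $a$ and $p$ in Lemma 7 are then at most $5e^{\Delta+3}\bar\beta$. This bound does not depend on $\eta'$, so Lemma 7 and (6) finish the proof. ∎

## D Proof of Theorem 3

By (3), $\|f^i-f^\star\|\le L$. Hence $dA^i_t\le(B/T)dt$, and $e^{D^i_t}$ is the density process of $P^{f^i}$ with respect to $P^\star$. By (3) and Lemma 8, with probability at least $1-\delta$,
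$$\mathbb E^\star\int_0^T\sum_{j<i}e^{D^j_t}\,dA^i_t\le\beta:=\frac{2B\ln(|\mathcal R|/\delta)}{M}\qquad\text{for all }i\le N+1. \tag{9}$$
Fix training data satisfying (9). Put $K=\lceil8B\ln(2NM)\rceil$ and $m=\lfloor N/(2K)\rfloor\ge N/(4K)$. For $0\le k\le2K$, let
$$\sigma_k=\inf\Big\{t:\sum_{j\le km}e^{D^j_t}\le me^{-2}\Big\}\wedge T.$$
These stopping times are nondecreasing in $k$, and $\sigma_0=0$. By (9),
$$\mathbb E^\star A^i_{\sigma_k}\le e^2\beta/m\qquad\text{for all }i>km. \tag{10}$$

Fix $k<2K$. Let $\bar D$ and $\bar A$ be the averages of $D^i$ and $A^i$ over $km<i\le(k+1)m$. By (5) and Jensen's inequality, $\bar D=X-\bar A/2$ for a continuous martingale $X$ with $d\langle X\rangle\le d\bar A$. Consider two bad events.

- $|\bar D|$ reaches $1$ by time $\sigma_k$. By Lemma 6 and (10), this has probability at most $5e^2\beta/m$.
- $\bar D$ falls to $\bar D_{\sigma_k}-1$ within time $T/K$ after $\sigma_k$. On that interval $\bar A$ grows by at most $B/K\le1$, so $X$ must fall by at least $1/2$. By the exponential martingale inequality, this has probability at most $e^{-K/(8B)}\le1/(NM)$.

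If neither occurs, then $\bar D>-2$ up to time $(\sigma_k+T/K)\wedge T$. By convexity, the group's sum of $e^{D^i}$ is at least $me^{\bar D}>me^{-2}$ up to that time. Therefore $\sigma_{k+1}\ge(\sigma_k+T/K)\wedge T$.

Thus each of the $2K$ groups makes this advance except with probability $\pi:=5e^2\beta/m+1/(NM)$. If $\sigma_{2K}<T$, at least $K$ groups failed to advance. Markov's inequality gives $P^\star(\sigma_{2K}<T)\le2\pi$. Also, $\mathbb E^\star A^{N+1}_{\sigma_{2K}}\le\pi$ by (10).

The second part of Lemma 7 now gives
$$\mathrm{KL}(P^{f^{N+1}}\|P^\star)=O(B\pi)=O\Big(\frac{BK\beta}{N}+\frac B{NM}\Big).$$
Together with (6), this proves the theorem. ∎

## E Proof of Theorem 4

### E.1 Construction

Set
$$d=\lfloor\log_2(e^\rho/\rho)\rfloor,\qquad\ell=30\rho,\qquad T=\ell(d+1),\qquad\iota=e^{-\ell/8}.$$
The forward process is $d\bar x=-\frac12\bar x\,d\tau+d\bar w$. Under $q_0$, the coordinates are independent and uniform on $\pm\lambda_i$, where $\lambda_i^2=e^{T-\ell i}$. This separation of scales makes the reverse process decide the signs one after another.

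Rewards are indexed by $k\in\{\pm1\}^d$ and depend only on the sign pattern $y$ of their argument. Let $\mathrm{pre}(k,y)$ be the prefix of $k$ up to and including its first disagreement with $y$, with $\mathrm{pre}(k,k)=k$. Fix an injection $c$ from sign strings into $(0,1)$, and define
$$\eta r_k(y)=\begin{cases}-\iota\,c(k),&y=k,\\-\rho+\iota\,c(\mathrm{pre}(k,y)),&y\ne k.\end{cases}$$
A reward value thus determines $\mathrm{pre}(k,y)$. Let $R_k$ be the law $R^{\rm prior}$ for the reward $r_k$, with guidance $f_k$, and let $\mathcal R=\{R_k\}$.

### E.2 Proof of part 2

Fix the algorithm's random seed. In any batch, the query sharing the longest prefix with $k$, together with the length of that prefix, determines all $M$ answers. So there are at most $(M(d+1))^N$ transcripts.

We have $d+1\le2\rho$ and $2^{d-1}\ge e^\rho/(4\rho)$. The hypothesis on $M$ therefore bounds the number of transcripts by $2^{d-1}$. Each output gives mass greater than $1/2$ to at most one sign pattern. Averaging over $k$ and the seed, some $k$ has $\hat p(y\ne k)\ge1/2$ with probability at least $1/2$.

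On the other hand, $p^\star(y\ne k)\le2^de^{-\rho+2\iota}\le2/\rho$. On that event, data processing gives $\mathrm{KL}(\hat p\|p^\star)\ge\frac12\ln(\rho/2)-\ln2\ge2$ for large $\rho$. ∎

### E.3 Proof of part 1

Write $a=e^{-(T-t)/2}$ and $s^2=1-a^2$. At $t=0$, every atom $x$ of $q_0$ satisfies $\mathrm{KL}(\mathcal N(0,I)\|\mathcal N(ax,s^2I))=O(e^{-\ell})$. Convexity gives $\epsilon_T=O(e^{-\ell})$. With Pinsker's inequality, it also gives $\mathrm{TV}(\mathcal N(0,I),q_T)=O(e^{-\ell/2})$. It remains to verify Assumption 3.

**Decision windows.** Given $x_t=x$, the terminal signs under the prior are independent with means $m_i=\tanh z_i$, where $z_i=a\lambda_ix_i/s^2$. Put $u_i=a^2\lambda_i^2/s^2=e^{t-\ell i}/s^2$. Under $q_{T-t}$, the variable $z_i$ is an equal mixture of $\mathcal N(\pm u_i,u_i)$. Its density relative to $\mathcal N(0,u_i)$ is $e^{-u_i/2}\cosh z_i$. Hence
$$\mathbb Em_i^2\le u_i+u_i^2,\qquad\mathbb E(1-m_i^2)\le e^{-u_i/2}.$$

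Define the disjoint windows $I_i=[\ell(i-\frac12),\,\ell i+\ln\ell]$. Using the total variation bound to pass to $P$, we obtain
$$\mathbb E_Pm_i^2=O(e^{-\ell/2})\ \text{ up to the start of }I_i,\qquad\mathbb E_P(1-m_i^2)=O(e^{-\ell/2})\ \text{ from the end of }I_i. \tag{11}$$
On $I_i$ we have $s^2\ge1/2$, so $(\partial_{x_i}m_i)^2\le(\partial_{x_i}z_i)^2=u_i/s^2\le4\ell$.

Let $F_k:[-1,1]^d\to[e^{-\rho},1]$ be the multilinear extension of $e^{\eta r_k}$, so that $v_{R_k}=F_k(m)$. Its first and second partial derivatives are at most $1/2$ in absolute value. Therefore $|\partial_i\ln F_k|\le e^\rho/2$ and $|\partial_j\partial_i\ln F_k|\le e^{2\rho}$.

Fix $k\ne k'$ and a path law $Q\le e^\rho P$. The squared $i$-th coordinate of $f_k-f_{k'}$ is
$$G_i=(\partial_{x_i}m_i)^2\,(\partial_i\ln F_k-\partial_i\ln F_{k'})^2.$$

**Outside $I_i$.** The process $m_i$ is a $P$-martingale with quadratic variation $\int(\partial_{x_i}m_i)^2dt$. By Itô's isometry and (11),
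$$\mathbb E_Q\int_{[0,T]\setminus I_i}G_i\,dt=O(e^{3\rho-\ell/2}).$$

**Inside $I_i$.** The derivative $\partial_{z_i}(\ln v_{R_k}-\ln v_{R_{k'}})$ is a difference of two tilted means of a sign. Its absolute value is at most $2$, so $G_i\le16\ell$.

Call a state *typical* if $|m_j|\le\iota$ for all $j>i$ and $|m_j|\ge1-\iota$ for all $j<i$. By (11) and Markov's inequality, at each time in $I_i$ the state is atypical with $Q$-probability $O(de^{\rho-\ell/4})$.

At a typical state, form $m^\circ$ by rounding $m_j$ to $0$ for $j>i$ and to its sign for $j<i$. Let $i_0$ be the first index at which $k$ and $k'$ differ. There are two cases.

*Case 1: $i\ge i_0$, and $m^\circ_j=k_j$ for all $j<i_0$.* With probability at least $1-d\iota\ge1/2$, a prior roll-out agrees with $k$ before index $i_0$. Its reward under $r_k$ then encodes a string that is not a prefix of $k'$, and $r_{k'}$ never takes that value. So $H^2(R_k,R_{k'})\ge1/2$, and $G_i\le32\ell\,H^2(R_k,R_{k'})$.

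*Case 2: otherwise.* Let
$$F^0_k(m)=e^{-\rho}+(1-e^{-\rho})\prod_j\frac{1+k_jm_j}2.$$
This function is multilinear and within $\iota$ of $F_k$. The functions $F^0_k$ and $F^0_{k'}$ coincide on the line through $m^\circ$ in direction $i$. Indeed, if $i<i_0$, then $m_j^\circ=0$ wherever $k$ and $k'$ differ. If $i\ge i_0$, then both products vanish on that line.

Replacing $m$ by $m^\circ$ and $F$ by $F^0$ changes $\partial_i\ln F$ by $O(d\iota e^{2\rho})$. Hence $G_i=O(\ell d^2e^{4\rho-\ell/4})$.

**Conclusion.** Sum over $i$ and use that the windows are disjoint:
$$\mathbb E_Q\int_0^T\|f_k-f_{k'}\|^2dt\le32\ell T\cdot\frac1T\int_0^T\mathbb E_QH^2(R_k,R_{k'})\,dt+\rho^{O(1)}e^{4\rho-\ell/4}.$$
This is Assumption 3 with $B=32\ell T=O(\rho^3)$ and, for large $\rho$, with $\zeta\le e^{-2\rho}$. ∎

## F Technical Lemmas

**Lemma 6.** *Let $D=X-A/2$, where $X$ is a continuous local martingale, $A$ is nondecreasing, $X_0=A_0=0$ and $\langle X\rangle\le A$. For every stopping time $\sigma\le T$,*
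$$\Pr\Big(\sup_{t\le\sigma}|D_t|\ge1\Big)\le5\,\mathbb EA_\sigma.$$

*Proof.* The event requires $A_\sigma\ge1$ or $\sup_{t\le\sigma}|X_t|\ge1/2$. Markov's and Doob's inequalities bound these probabilities by $\mathbb EA_\sigma$ and $4\mathbb EA_\sigma$. ∎

**Lemma 7.** *Let $f$ be a guidance and $\sigma\le T$ a stopping time. Put $a=\mathbb E^\star A^f_\sigma$ and $p=P^\star(\sigma<T)$. Then*
$$\mathrm{KL}(P^{f,\rho+1}\|P^\star)\le(1+\rho)(29a+6p).$$
*If $A^f_T\le B$ on all paths, then also $\mathrm{KL}(P^f\|P^\star)\le(1+B)(29a+6p)$.*

*Proof.* Assume $a<\infty$, and let $\nu=\sigma\wedge\inf\{t:|D^f_t|\ge1\}$. Lemma 6 gives $P^\star(\nu<T)\le5a+p$.

Before time $\nu$ we have $S^f<\rho+1$ by (4), so the budget has not been reached. For either law $Q$ in the statement, the density with respect to $P^\star$ up to time $\nu$ is therefore $e^{D^f_\nu}\le e$. By Girsanov's theorem, $D^f-A^f/2$ stopped at $\nu$ is a square-integrable $Q$-martingale. Hence
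$$\mathbb E_QD^f_\nu=\tfrac12\mathbb E_QA^f_\nu\le\tfrac e2a,\qquad Q(\nu<T)\le e(5a+p).$$

For $Q=P^{f,\rho+1}$, the log-density process $U$ satisfies $U_\nu=D^f_\nu\ge-1$ and $U_T\le2\rho+1$. Thus
$$\mathrm{KL}(Q\|P^\star)=\mathbb E_QU_T\le\tfrac e2a+(2\rho+2)\,e(5a+p).$$
For $Q=P^f$,
$$\mathrm{KL}(Q\|P^\star)=\tfrac12\mathbb E_QA^f_T\le\tfrac e2a+\tfrac B2\,e(5a+p).$$
Both claims follow. ∎

The last lemma is the standard maximum-likelihood bound (see Agarwal et al., 2020).

**Lemma 8.** *Let $\mathcal R$ be finite and contain $R^{\rm prior}$. Suppose batch $j$ consists of $M$ independent triples from a law $Q_j$ determined by the earlier batches. With probability at least $1-\delta$, for all $n$, every maximizer $\hat R$ of the likelihood of the first $n$ batches satisfies*
$$\sum_{j\le n}\mathcal H_{Q_j}(\hat R)\le\frac{2\ln(|\mathcal R|/\delta)}M.$$

*Proof.* For $R\in\mathcal R$, let $\Lambda_n(R)$ be its likelihood ratio against $R^{\rm prior}$ on the first $n$ batches. Given the past, the square root of the likelihood ratio of one triple from $Q_j$ has mean $1-\mathcal H_{Q_j}(R)/2$. Therefore
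$$\Lambda_n(R)^{1/2}\exp\Big(\frac M2\sum_{j\le n}\mathcal H_{Q_j}(R)\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ it is at most $|\mathcal R|/\delta$ for all $R$ and $n$. A maximizer has $\Lambda_n(\hat R)\ge1$, which gives the claim. ∎

Taking $n=1$ and integrating over $\delta$ gives the value $\mathrm{err}_M=2(1+\ln|\mathcal R|)/M$ used in Section 5.
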